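# Sharp Width-Free Generalization Bounds for Equivariant Networks on Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Chen and Sheng bound the generalization error of an equivariant network through the multiplicities of its irreducible representations and the Frobenius norms of its weights. They recommend filling each layer with distinct irreducible representations. We determine how much this design can achieve for a compact Lie group. The Frobenius norms, which may grow with the width, can be removed altogether: changing all weights above frequency $K$ moves the output of a spectrally normalized network by $O(1/K)$, whatever the depth. Consider a connected group of rank $r$, multiplicities at most $m$, depth $L$, margin $\gamma$, and $n$ samples with mixing time $\tau$, and put $\zeta=m^2\tau/(\gamma^r n)$. We show that the worst-case classification gap has order $\min(1,\sqrt{L\zeta})$, up to a factor $\sqrt{\ln L}$, for depths up to $\exp(cm\gamma^{-r})$. For the ramp loss at fixed depth, the exact order is $\sqrt\zeta$ in rank one, $\sqrt{\zeta\ln(e/\zeta)}$ in rank two, and $\zeta^{1/r}$ in higher rank. For regular representations, the dimension of the group replaces its rank.

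**Keywords.** Equivariant neural networks; lower bound; covering number; compact Lie group; Markov data.

**MSC codes.** 68Q32, 22E46.

## 1. Introduction

Margin bounds for neural networks usually combine the product of the spectral norms of the layers with a stronger norm, such as the Frobenius norm [2]. For fully connected ReLU networks the second ingredient is necessary, since spectral norms alone give no width-independent guarantee [18].

Equivariant networks have fewer degrees of freedom, because their weights split into blocks indexed by irreducible representations (irreps). Li, Wang, Chen and Sheng [9] use this structure to study training on a Markov chain. With input norms, spectral norms and Lipschitz constants normalized to one, their complexity term is

$$
\tilde O\Bigg(\frac1{\gamma\sqrt n}\Big(\sum_{l=1}^L\big(\max_\psi\sqrt{c_\psi m_{l,\psi}}\,\|W_l\|_F\big)^{2/3}\Big)^{3/2}\Bigg).\tag{1.1}
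$$

Here $m_{l,\psi}$ is the multiplicity of the irrep $\psi$ in layer $l$, and $c_\psi\in\{1,2,4\}$. They conclude that a layer of given width should consist of distinct irreps. Even then, (1.1) is at least $L^{3/2}\sqrt d/(\gamma\sqrt n)$ for orthogonal layers of width $d$.

We ask for the best bound that this design admits. A wide layer of distinct irreps must contain high frequencies, and a Lipschitz equivariant map can send little energy to them. Turning this observation into a sharp result raises two difficulties.

**(1) Discard high frequencies without paying for depth.** Truncating one layer at frequency $K$ costs $O(1/K)$. Adding the errors over layers gives $O(L/K)$, which inflates the number of relevant parameters by a power of $L$.

**(2) Use every remaining parameter in a lower bound.** Each activation must be equivariant and exactly 1-Lipschitz, since a constant loss per layer would destroy the margin. A multiplicity-free layer also has no spare copy of an irrep in which to store a feature for later use.

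### 1.1. Main Contributions

- We prove a frequency cutoff whose error depends on neither width nor depth (Theorem 3.1). We also obtain generalization bounds on Markov data that use only spectral norms and hold at infinite width (Theorem 3.3).
- For every group and every representation, we prove a lower bound that matches our ramp-loss complexity term at fixed depth and margin (Theorem 3.4).
- We construct deep networks that shatter $cLm^2\gamma^{-r}$ points with margin $\gamma$ (Theorem 3.5). Together these results give the rates in the abstract (Theorem 3.6). In particular, for connected groups, the ramp-loss gap of multiplicity-free networks has a width-free bound of order $n^{-1/2}$ exactly when the rank is one.

### 1.2. Related Work

**Generalization error for equivariance:** The PAC-Bayesian bound of Behboodi, Cesa and Cohen [4], like (1.1), involves multiplicities and Frobenius-type norms. Behboodi and Cesa [3] give tight dimension-free bounds for one hidden layer under Euclidean constraints on the filters. Their multilayer extension depends on the size of the group. VC dimensions of group convolutional networks are studied in [13, 14]. Vardi, Shamir and Srebro [18] show that spectral norms suffice for certain analytic activations and certain one-hidden-layer convolutional networks. Long and Sedghi [10] count all the parameters of a deep convolutional network, and we use their rounding argument below the cutoff. Subedi and Tewari [15] study truncation and statistical error for linear Fourier operators on Sobolev inputs. We know of no earlier sharp width-free bound from spectral norms for deep equivariant networks with general Lipschitz activations.

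**Techniques:** That a translation-invariant contraction preserves smoothness is a classical observation [7]. Our cutoff proof is modeled on Kruzhkov's doubling of variables [8] and uses a Jackson-type kernel, as in approximation theory on Lie groups [6]. The chaining argument follows the treatment of ellipsoids in [16], and the three resulting regimes resemble those of optimal matching [1]. Building a nonlinearity by Lipschitz extension to prove a lower bound follows Magen and Shamir [11].

### 1.3. Outline

Section 2 fixes notation, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries and Notations

### 2.1. Equivariant Neural Network

**Representations and frequencies.** Let $G$ be a compact Lie group of dimension $d_G\ge1$, with identity component $G_0$. Fix an Ad-invariant inner product on its Lie algebra and an orthonormal basis $(\xi_a)$. Write $|g|$ for the geodesic distance from $g\in G_0$ to the identity.

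For a real irrep $\psi$ on $V_\psi$, let $c_\psi$ be the dimension of its commutant. The Casimir operator $-\sum_a d\psi(\xi_a)^2$ equals $\omega_\psi^2I$, and we call $\omega_\psi\ge0$ the *frequency* of $\psi$. Only finitely many irreps lie below any given frequency.

A *representation* means an orthogonal direct sum of irreps with finite multiplicities. Infinite sums such as $L^2(G)^m$ are allowed. We abbreviate the action to $gx$, write $\Pi_\psi$ for the isotypic projections, and set
$$[x]^2=\sum_\psi\omega_\psi^2\|\Pi_\psi x\|^2 .$$

**Networks.** An *architecture* consists of:

- representations $V_0,\dots,V_L$ with multiplicities $m_{l,\psi}$;
- equivariant maps $\sigma_l:V_l\to V_l$ for $1\le l<L$;
- an invariant map $\sigma_L:V_L\to\mathbb R^k$.

Every $\sigma_l$ is 1-Lipschitz and vanishes at $0$. The hypothesis class is
$$\mathcal H=\{f_{\mathcal W}=\sigma_LW_L\cdots\sigma_1W_1:\ W_l:V_{l-1}\to V_l\text{ linear and equivariant},\ \|W_l\|_2\le1\}.$$
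Inputs lie in $\mathcal X_\Omega=\{x\in V_0:\|x\|\le1,\ [x]\le\Omega\}$, where $\Omega>0$. If $V_0$ is finite-dimensional, as in [9], the second condition is automatic once $\Omega$ is at least the largest frequency of $V_0$.

General norm bounds reduce to this case by rescaling. One divides $\gamma$ by the product of the input radius, the spectral bounds and the Lipschitz constants.

**Parameters.** By Schur's lemma, $W_l$ is a direct sum of blocks $W_{l,\psi}$, each ranging over a space of dimension $c_\psi m_{l,\psi}m_{l-1,\psi}$. Assign frequency $\omega_\psi$ to each of these parameters, and list the frequencies from all layers as $\omega_1\le\omega_2\le\cdots$. Put
$$P(K)=\#\{p:\omega_p\le K\},\qquad a_p=\min(1,\Omega/\omega_p),\qquad a_\psi=\min(1,\Omega/\omega_\psi).$$
If the list is finite, set $a_p=0$ beyond its end.

### 2.2. Markov Datasets

The sample $z_t=(x_t,y_t)$, $1\le t\le n$, is a Markov chain on a closed subset of $\mathcal X_\Omega\times\{1,\dots,k\}$. It has kernel $Q$, stationary distribution $\pi$, and an arbitrary initial distribution. We assume that
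$$\sup_z\|Q^\tau(z,\cdot)-\pi\|_{\rm tv}\le1/4\tag{2.1}$$
for an integer $1\le\tau\le n$, and we write $N=\lfloor n/\tau\rfloor$.

### 2.3. Generalization Bound

The margin is $\mathcal M(v,y)=v_y-\max_{i\ne y}v_i$, which is $\sqrt2$-Lipschitz in $v$. The ramp loss is $\ell_\gamma(t)=\min(1,(1-t/\gamma)_+)$. Let $\mathcal R_\gamma(f)$ and $\widehat{\mathcal R}_\gamma(f)$ be the stationary and empirical means of $\ell_\gamma(\mathcal M(f(x),y))$.

Let $\mathcal E(f)$ be the stationary misclassification probability, and $\widehat{\mathcal E}_\gamma(f)$ the fraction of samples with margin less than $\gamma$. The quantity bounded in [9] is the middle term of
$$\mathcal E-\widehat{\mathcal E}_\gamma\ \le\ \mathcal E-\widehat{\mathcal R}_\gamma\ \le\ \mathcal R_\gamma-\widehat{\mathcal R}_\gamma .\tag{2.2}$$
We call the left side the *classification gap* and the right side the *ramp gap*. The argument of [9] proceeds through the ramp gap.

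For $k=2$, we say that $\mathcal H$ *shatters* points $x_i$ with margins $\gamma_i$ if, for all signs $b_i$, some $f\in\mathcal H$ has $f(x_i)=(b_i\gamma_i,0)$ for every $i$.

## 3. Main Results

We first prove the cutoff and state the upper bounds. The lower bounds and the resulting rates follow.

### 3.1. Width-Free Upper Bounds

#### 3.1.1. Frequency Cutoff and Covering Number

**Theorem 3.1.** *There is $\kappa\ge1$, depending only on $G$ and its metric, with the following property. If the weights of $f_{\mathcal W},f_{\mathcal W'}\in\mathcal H$ agree on all blocks of frequency at most $K$, then for every $x$,*
$$\|f_{\mathcal W}(x)-f_{\mathcal W'}(x)\|\le\kappa[x]/K .$$

*Proof.* Lemma A.2 provides a probability density $\varphi$ on $G_0$ such that $\int|g|^2\varphi\le\kappa^2/K^2$, and $\int\varphi(g)\psi(g)\,dg=0$ whenever $\omega_\psi>K$. For two vectors in any representation, define
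$$D(u,u')=\int\|u-gu'\|^2\varphi(g)\,dg .$$
We run both networks on $x$ and show that $D$ never increases.

For an activation, this follows from $\|\sigma(u)-g\sigma(u')\|=\|\sigma(u)-\sigma(gu')\|\le\|u-gu'\|$.

For a linear layer, let $\Pi$ project onto the frequencies at most $K$, and let $\Pi^\perp=I-\Pi$. The high-frequency cross term integrates to zero, so
$$D(u,u')=D(\Pi u,\Pi u')+\|\Pi^\perp u\|^2+\|\Pi^\perp u'\|^2 .$$
Replace $(u,u')$ by $(W_lu,W_l'u')$. The first term does not increase, because the same equivariant contraction acts on both arguments. The other two do not increase, because $W_l$ and $W_l'$ are contractions that commute with $\Pi^\perp$.

At the input, $D(x,x)\le\kappa^2[x]^2/K^2$ by Lemma A.1. At the output the action is trivial, so $D=\|f_{\mathcal W}(x)-f_{\mathcal W'}(x)\|^2$. ∎

**Lemma 3.2.** *In the uniform norm on $\mathcal X_\Omega$, the covering number of $\mathcal H$ satisfies*
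$$\ln\mathcal N(\mathcal H,\epsilon)\le H(\epsilon):=\sum_{p:\ \omega_p\le2\kappa\Omega/\epsilon}\ln\Big(1+\frac{6La_p}{\epsilon}\Big).$$

*Proof.* See Appendix B.

#### 3.1.2. Generalization Bound with Markov Datasets

**Theorem 3.3.** *There is an absolute constant $C$ such that, for $\gamma>0$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$ simultaneously for all $f\in\mathcal H$:*

$$\mathcal E(f)\le\widehat{\mathcal E}_\gamma(f)+C\sqrt{\frac{H(\gamma/4)+\ln(2/\delta)}N},\tag{3.1}$$

$$\mathcal R_\gamma(f)\le\widehat{\mathcal R}_\gamma(f)+CL\sqrt{\frac{\sum_{p\le N}\ln(1+a_p^2/\gamma^2)+\ln(2/\delta)}N}.\tag{3.2}$$

*Proof.* See Appendix B.

**Remark.** Both bounds are finite at infinite width, and they apply to pointwise ReLU on $L^2(G)^m$ or $L^2(S^2)^m$. A Frobenius-norm bound can still be smaller when the weights have low stable rank. Theorem 3.1 helps there too. At the cost of a constant factor in the margin, such a bound on the classification gap need only be applied to the blocks of frequency $O(\Omega/\gamma)$.

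### 3.2. Lower Bounds

#### 3.2.1. Arbitrary Representations

**Theorem 3.4.** *Let $V_0=\dots=V_L=V$ be any representation, let $\Omega>0$, and let $k=2$. There are activations such that, for all $\gamma>0$ and $n\ge\tau$, some finite, reversible, stationary chain satisfying (2.1) has*
$$\mathbb E\sup_{f\in\mathcal H}\big(\mathcal R_\gamma(f)-\widehat{\mathcal R}_\gamma(f)\big)\ge c\sqrt{\frac{\sum_{p\le N}\min(1,a_p^2/\gamma^2)}{LN}},$$
*where $c>0$ is absolute.*

*Proof.* See Appendix C.

The complexity term in (3.2) exceeds this by at most a factor $CL^{3/2}\sqrt{\ln(e+1/\gamma)}$. That factor is independent of the group, the representation, $n$ and $\tau$.

#### 3.2.2. Deep Networks and Exact Rates

Now let $G$ be connected of rank $r$, and take $\Omega=1$. Fix positive integers $\mu_\psi$, one for each irrep, such that
$$\sum_{\omega_\psi\le K}c_\psi\mu_\psi^2\asymp K^s\qquad(K\ge1).\tag{3.3}$$
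An architecture has *type* $(m,L)$ if its depth is $L$ and $m_{l,\psi}\le m\mu_\psi$ for all $l$ and $\psi$. By (A.2), the two main cases are:

- **Multiplicities at most $m$:** $\mu_\psi=1$ and $s=r$.
- **Group convolutions with $m$ channels:** $\mu_\psi=\dim\psi/c_\psi$ and $s=d_G$.

In the next two theorems, the positive constants $c$, $C$ and $\gamma_0\le1$ depend only on $G$, its metric and $(\mu_\psi)$.

**Theorem 3.5.** *Let $\gamma\le\gamma_0$, $L\ge2$ and $\ln L\le cm\gamma^{-r}$. Some finite-width architecture of type $(m,L)$ shatters at least $cLm^2\gamma^{-s}$ points with margin $\gamma$. If also $L\le1/\gamma$, its input representation can be chosen independently of $\gamma$ and $L$, with dimension at most $C\ln(em)$.*

*Proof.* See Appendix D.

The last assertion shows that the exponent $s$ arises in the hidden layers, even for a fixed finite-dimensional input space.

Define $\Gamma_{\rm class}$ as the supremum of $\mathbb E\sup_{f\in\mathcal H}(\mathcal E(f)-\widehat{\mathcal E}_\gamma(f))$ over all architectures of type $(m,L)$ and all chains satisfying (2.1). Define $\Gamma_{\rm ramp}$ in the same way from the ramp gap.

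**Theorem 3.6.** *Let $\gamma\le\gamma_0$ and $\zeta:=m^2\tau/(\gamma^sn)\le1$.*

*(a) If $L\ge2$ and $\ln L\le cm\gamma^{-r}$, then*
$$c\min\big(1,\sqrt{L\zeta}\big)\le\Gamma_{\rm class}\le C\min\big(1,\sqrt{L\ln(eL)\,\zeta}\big).$$
*The upper bound holds for every $L$.*

*(b) With constants that also depend on $L$,*
$$\Gamma_{\rm ramp}\asymp\begin{cases}\sqrt\zeta,&s<2,\\ \sqrt{\zeta\ln(e/\zeta)},&s=2,\\ \zeta^{1/s},&s>2.\end{cases}$$

*Proof.* See Appendix E.

## 4. Examples

**1. Multiplicity and the rate.** For fixed $m$, $L$, $\gamma$ and $\tau$, Theorem 3.6(b) gives the following worst-case ramp gaps.

| Group | Bounded multiplicities | Group convolutions |
|---|---|---|
| $SO(2)$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathbb T^2$ | $\sqrt{\ln n/n}$ | $\sqrt{\ln n/n}$ |
| $SO(3)$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $SU(3)$ | $\sqrt{\ln n/n}$ | $n^{-1/8}$ |
| $SO(6)$ | $n^{-1/3}$ | $n^{-1/15}$ |

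For non-abelian connected groups, the design proposed in [9] therefore improves the worst-case exponent itself.

**2. A ReLU network.** The lower bounds choose their activations, but on a torus a standard layer already attains the margin exponent. Let $V_0=V_1=L^2(\mathbb T^r)$. Take the inputs $\sqrt2K^{-1}\cos\langle j,\theta\rangle$ for $j\in\mathbb Z^r$ with $0<|j|\le K$, one from each pair $\pm j$.

Choose each Fourier multiplier from $\{1/3,1\}$. ReLU followed by average pooling returns $\gamma$ or $3\gamma$, where $\gamma=\sqrt2/(3\pi K)$. The fixed map $o\mapsto|o-\gamma|-\gamma$ turns these into $-\gamma$ and $\gamma$. Thus order $\gamma^{-r}$ points are shattered.

**3. The mixing time.** In our bounds $\tau$ multiplies the complexity, whereas in [9] it appears only in additive terms. The multiplicative dependence is necessary.

Let $G=SO(2)$ and $L=1$. Let $V$ contain the frequencies $1,\dots,d$ once each, and take $\Omega=\tau=d$ and $n=d^2$. Lemmas C.1 and C.2 give a constant expected classification gap at a constant margin. Yet $\|W_1\|_F^2\le2d$, and the chain is stationary with mixing and relaxation times $O(d)$. So every error term in the main theorem of [9] is $\tilde O(d^{-1/2})$.

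By (2.2), that theorem needs a correction for slowly mixing chains. Its proof uses a symmetrization identity from [17], but exchanging single coordinates of two independent trajectories does not preserve their law.

## 5. Conclusion

For networks equivariant to a compact Lie group, spectral norms control generalization at any width. Only the parameters below frequency of order $\Omega/\gamma$ matter for classification, and the lower bounds realize a constant fraction of their number as shattered points. Bounded multiplicities reduce the governing exponent from the dimension of the group to its rank, and in the worst case no further.

Three questions remain open here: the factor $\sqrt{\ln(eL)}$ in Theorem 3.6(a), the sharp depth dependence of the ramp gap, and better bounds for particular activations.

## Appendix A. Frequencies of Real Representations

**Lemma A.1.** *For $g\in G_0$ we have $\|gx-x\|\le|g|\,[x]$. If $F$ is equivariant and 1-Lipschitz, then $[F(x)]\le[x]$.*

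*Proof.* Put $\lambda_\xi(x)^2=\sum_\psi\|d\psi(\xi)\Pi_\psi x\|^2$. Then $[x]^2=\sum_a\lambda_{\xi_a}(x)^2$, and $\lambda_\xi(x)\le|\xi|[x]$ by Cauchy–Schwarz. Integration along a one-parameter subgroup gives $\|e^{t\xi}x-x\|\le|t|\lambda_\xi(x)$. Writing $g=e^\xi$ with $|\xi|=|g|$ proves the first claim.

By Fatou's lemma and equivariance,
$$\lambda_\xi(F(x))\le\liminf_{t\downarrow0}t^{-1}\|F(e^{t\xi}x)-F(x)\|\le\lambda_\xi(x).$$
Square and sum over the basis. ∎

Let $h_0=x\in\mathcal X_\Omega$ and $h_l=\sigma_l(W_lh_{l-1})$. The lemma gives, for $0\le l<L$,
$$\sum_\psi a_\psi^{-2}\|\Pi_\psi h_l\|^2\le\|h_l\|^2+[h_l]^2/\Omega^2\le2.\tag{A.1}$$

**Lemma A.2.** *For each $K>0$ there is a probability density $\varphi_K$ on $G_0$ that is a linear combination of irreducible characters of frequency at most $K$, and satisfies $\int|g|^2\varphi_K\le\kappa^2/K^2$. Moreover, $\int\varphi_K\psi=0$ when $\omega_\psi>K$, and $\varphi_K\le CK^{d_G}$ when $K\ge1$. The constants depend only on $G$ and its metric.*

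*Proof.* Fix a faithful orthogonal representation $\vartheta$ of $G_0$, of finite dimension $D$ and largest frequency $\omega_*$. Define $\theta(g)\in[0,\pi/2]$ by
$$\sin\theta(g)=\|\vartheta(g)-I\|_F/(2\sqrt D).$$
Since $\vartheta$ is a smooth embedding, $\theta(g)\asymp|g|$. Hence $\{\theta\le t\}$ has Haar measure of order $t^{d_G}$ for $t\le1$. Set
$$j=d_G+2,\qquad M=1+\Big\lfloor\frac K{j\omega_*}\Big\rfloor,\qquad J=\Big(\frac{\sin M\theta}{\sin\theta}\Big)^{2j},\qquad\varphi_K=\frac J{\int J}.$$

The function $J$ is a polynomial of degree $j(M-1)$ in $\cos^2\theta=(D+\operatorname{tr}\vartheta)/(2D)$. By the Leibniz rule and the triangle inequality, the largest frequency is subadditive under tensor products. So $J$ involves only frequencies at most $j(M-1)\omega_*\le K$. If $\omega_\psi>K$, the entries of $\psi|_{G_0}$ are Laplace eigenfunctions with eigenvalue $\omega_\psi^2>K^2$, and are therefore orthogonal to $J$.

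We have $J\ge(2M/\pi)^{2j}$ on $\{\theta\le1/M\}$, so $\int J\ge cM^{2j-d_G}$. Everywhere, $J\le\min(M,\pi/(2\theta))^{2j}$. Summing over dyadic shells, and using $2j>d_G+2$, gives $\int\theta^2J\le CM^{2j-d_G-2}$. The two estimates follow because $M\ge K/(j\omega_*)$, and $M\le CK$ for $K\ge1$. ∎

For connected $G$ of rank $r$, we also use the following standard consequences of the highest weight classification and Weyl's dimension formula [5]. For $K\ge1$,
$$\#\{\psi:\omega_\psi\le K\}\asymp K^r,\qquad\max_{\omega_\psi\le K}(\dim\psi)^2\le CK^{d_G-r},\qquad\sum_{\omega_\psi\le K}(\dim\psi)^2\asymp K^{d_G}.\tag{A.2}$$

## Appendix B. Proofs of Lemma 3.2 and Theorem 3.3

If $h_l$ are the features of $f_{\mathcal W}$, induction on the layers gives
$$\|f_{\mathcal W}(x)-f_{\mathcal W'}(x)\|\le\sum_l\|(W_l-W_l')h_{l-1}\|.\tag{B.1}$$
Recall also that the unit ball of a $q$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^q$.

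**Proof of Lemma 3.2.** Set all blocks of frequency above $2\kappa\Omega/\epsilon$ to zero. By Theorem 3.1 this costs at most $\epsilon/2$. Round each remaining block to a net of the spectral unit ball with precision $\epsilon/(3La_\psi)$. By (B.1) and (A.1) this costs at most $\sqrt2\epsilon/3<\epsilon/2$. There are at most $e^{H(\epsilon)}$ rounded networks. ∎

**Proof of Theorem 3.3.** Write $\hat\pi$ for the empirical measure. We use Paulin's Bernstein inequality [12, Theorem 3.4 and Proposition 3.4, journal numbering]. Under (2.1), the pseudo-spectral gap satisfies $\gamma_{\rm ps}\ge1/(2\tau)$. For the stationary chain and $|F-\pi F|\le B$,
$$\Pr\big(n|\hat\pi F-\pi F|\ge u\big)\le2\exp\Big(-\frac{u^2\gamma_{\rm ps}}{8(n+1/\gamma_{\rm ps})\operatorname{Var}_\pi F+20uB}\Big).$$
Hence, with probability at least $1-2e^{-t}$,
$$|\hat\pi F-\pi F|\le C\big(\|F\|_{L^2(\pi)}\sqrt{t/N}+\|F\|_\infty t/N\big).\tag{B.2}$$

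**Step 1 (Reduce to a stationary chain).** After $t_0=\tau\lceil\log_2(2/\delta)\rceil$ steps, the chain is within $\delta/2$ of $\pi$ in total variation. It can therefore be coupled to agree with a stationary chain from then on, except with probability $\delta/2$. Empirical means of $[0,1]$-valued functions then differ by at most $t_0/n\le C\ln(2/\delta)/N$. This is absorbed in both bounds whenever they are nontrivial. It remains to treat the stationary chain with failure probability $\delta/2$.

**Step 2 (Prove (3.1)).** If $\|f-f'\|\le\gamma/4$ uniformly, then
$$\mathbf 1\{\mathcal M(f(x),y)\le0\}\le\mathbf 1\{\mathcal M(f'(x),y)\le\gamma/2\}\le\mathbf 1\{\mathcal M(f(x),y)<\gamma\}.$$
Apply (B.2) to the middle function, with a union bound over the cover of Lemma 3.2.

**Step 3 (Group the parameters).** For (3.2), put
$$S=\sum_{p\le N}\ln(1+a_p^2/\gamma^2),\qquad T=S+\ln(2/\delta).$$
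We may assume $T<N/4$. Let $J=\lfloor\log_2N\rfloor$, and let $i_0$ be the least integer with $2^{i_0}\ge2T$. Then $1\le i_0\le J$.

Write $w=\min(1,a/\gamma)$ and $B=\max(1,a/\gamma)$, with subscript $p$ or $\psi$, so that $wB=a/\gamma$. To each irrep that carries a parameter, assign the level
$$j(\psi)=\min\big(J+1,\lceil\log_2P(\omega_\psi)\rceil\big).$$
For $j\le J$, at most $2^j$ parameters have level at most $j$. An irrep of level $j$ has $w_\psi\le v_j:=w_{\lceil2^{j-1}\rceil}$. Since $w_p$ is nonincreasing,
$$\sum_{j=0}^{J+1}2^jv_j^2\le4\sum_{p\le N}w_p^2\le CS.\tag{B.3}$$
If $a_\psi\ge\gamma$, then $\min(N,P(\omega_\psi))\ln2\le S<N/4$, so $P(\omega_\psi)\le2S$. Consequently $B_\psi=1$ at all levels above $i_0$, and $\sum_p\ln B_p\le S/2$.

**Step 4 (Construct the nets).** For $i_0\le i\le J$, round each block of level $j\le i$ to precision $4^{j-i}/B_\psi$ within the unit ball, and set the other blocks to zero. The logarithm of the number of outcomes is at most
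$$\sum_{j\le i}2^j\ln(3\cdot4^{i-j})+S/2\le C2^i .$$
Every block of level $j$ changes by at most $\min(1,4^{j-i})/B_\psi$.

Fix a network. Let $F$ be its ramp loss and $F_i$ that of its $i$-th rounding. Define
$$e_j(x)=\sum_l\Big(\sum_{j(\psi)=j}a_\psi^{-2}\|\Pi_\psi h_{l-1}\|^2\Big)^{1/2}.$$
By (A.1), $\sum_je_j(x)^2\le2L^2$. By (B.1),
$$|F-F_i|\le\sqrt2\sum_j\min(1,4^{j-i})\,v_je_j .$$
Summing geometric series in $i$, then using Cauchy–Schwarz and (B.3), we obtain
$$\sum_{i=i_0}^J2^{i/2}\|F-F_i\|_{L^2(\pi)}\le C\sum_j2^{j/2}v_j\|e_j\|_{L^2(\pi)}\le CL\sqrt S,\tag{B.4}$$
$$\sum_{i=i_0}^J2^i\|F-F_i\|_\infty\le CL\sum_j2^jv_j\le CL\sqrt{NS}.\tag{B.5}$$

**Step 5 (Chain the estimates).** Apply (B.2), with $t$ a large multiple of $2^i$, to every possible $F_{i_0}$ when $i=i_0$, and to every possible $F_i-F_{i-1}$ when $i>i_0$. The total failure probability is at most $\sum_{i\ge i_0}e^{-2^i}\le2e^{-2T}\le\delta/2$. Outside this event, for every network,
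$$|\hat\pi F-\pi F|\le C\sqrt{\frac TN}+C\sum_{i=i_0+1}^J\Big(\sqrt{\frac{2^i}N}\|F_i-F_{i-1}\|_{L^2(\pi)}+\frac{2^i}N\|F_i-F_{i-1}\|_\infty\Big)+2\|F-F_J\|_\infty .$$
By (B.4), (B.5) and $2^J>N/2$, this is at most $CL\sqrt{T/N}$. ∎

## Appendix C. Proof of Theorem 3.4

Fix a decomposition of a representation into irreducible summands. The *amplitude vector* of $v$ lists the norms of its components in these summands. It is an invariant, 1-Lipschitz function of $v$ with values in $\ell^2$.

**Lemma C.1.** *There is an absolute $c_0\in(0,1/2)$ with the following property. Let $V$ have multiplicities $m_\psi$. For each irrep in $V$, fix $t_\psi>0$ and numbers $\alpha_\psi^\pm$ with $|\alpha_\psi^\pm|\le c_0t_\psi$. Then there are points $x_i$ and an invariant 1-Lipschitz map $\Theta:V\to\mathbb R$ with $\Theta(0)=0$ such that:*

1. *Each $x_i$ lies in one isotypic component $\psi(i)$ and has norm $t_{\psi(i)}$. Component $\psi$ contains finitely many of the points, and at least $c_0c_\psi m_\psi^2$.*
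2. *For all signs $b_i$, some equivariant linear contraction $W$ has $\Theta(Wx_i)=\alpha_{\psi(i)}^{b_i}$ for every $i$.*

*Proof.* Write a component as $V_\psi\otimes\mathbb R^m$, put $t=t_\psi$, and fix a unit vector $v\in V_\psi$.

If $m<16$, use the single point $tv\otimes e_1$. Let the block be $I$ or $I/2$ according to its sign.

If $m\ge16$, put $h=\lfloor m/2\rfloor$ and $q=\lfloor h/8\rfloor$. The Gilbert–Varshamov bound gives a code $E:\{\pm\}^q\to\{0,1\}^h$ with Hamming distances at least $h/4$. Use the $hq\ge cm^2$ points
$$x_{ij}=\tfrac t{\sqrt2}\,v\otimes(e_i+e_{h+j}),\qquad i\le h,\ j\le q.$$
Given signs $b_{ij}$, form the $h\times h$ matrix whose $i$-th column is $E(b_{i\cdot})$. Multiply its entries by independent random signs. With positive probability the resulting matrix $A$ has $\|A\|_2\le C_1\sqrt h$, for an absolute $C_1\ge1$ [19, Theorem 4.4.5]. Fix such an $A$, and use the block $I\otimes\big(A/(C_1\sqrt h)\oplus I_{m-h}\big)$. Apart from zero entries, the amplitude vector of $Wx_{ij}$ is
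$$\tfrac t{\sqrt2}\big(E(b_{i\cdot})/(C_1\sqrt h),\ e_j\big).$$

In both cases the amplitude vector determines $\psi$ and the required sign. Assign to it the required value $\alpha_\psi^\pm$, and assign $0$ to the zero vector.

Within one component, distinct amplitude vectors are at distance at least $t/(2\sqrt2C_1)$. Vectors from different components are orthogonal and have norms at least $t_\psi/2$. The assignment is therefore 1-Lipschitz if $c_0$ is small. Extend it to $\ell^2$ by McShane's theorem and compose with the amplitude map. ∎

**Lemma C.2.** *Suppose $\mathcal H$ shatters $M\le N$ points of $\mathcal X_\Omega$ with margins $\gamma_i>0$, and put $w_i=\min(1,\gamma_i/\gamma)$. Some finite, reversible, stationary chain satisfying (2.1) has*
$$\mathbb E\sup_f\big(\mathcal R_\gamma(f)-\widehat{\mathcal R}_\gamma(f)\big)\ge c\Big(\frac1N\sum_iw_i^2\Big)^{1/2}.$$
*If every $\gamma_i\ge\gamma$, the same holds for the classification gap.*

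*Proof.* Let
$$q_i=\frac1{2M}+\frac{w_i^2}{2\sum_jw_j^2},\qquad\pi(x_i,1)=\pi(x_i,2)=q_i/2 .$$
At each step the chain draws a fresh state from $\pi$ with probability $\theta=\min(1,2/\tau)$, and otherwise stays where it is. Then (2.1) holds, and $N\le n\theta\le4N$.

Let $\chi_i$ equal $1$ at $(x_i,1)$, $-1$ at $(x_i,2)$, and $0$ elsewhere. It is an eigenfunction of $Q$ with eigenvalue $\lambda=1-\theta$. For $Y_i=\sum_t\chi_i(z_t)$,
$$\mathbb EY_i^2=q_i\sum_{t,t'}\lambda^{|t-t'|}\ge q_in\sum_{0\le j<\lceil n/2\rceil}\lambda^j\ge(1-e^{-1/2})\,q_in/\theta .$$
For $t_1\le\dots\le t_4$, reversibility and the Markov property give
$$\mathbb E\prod_{a=1}^4\chi_i(z_{t_a})\le\lambda^{t_2-t_1}\lambda^{t_4-t_3}\big(q_i^2+q_i\lambda^{t_3-t_2}\big).$$
Since $q_in\theta\ge1/2$, summation yields $\mathbb EY_i^4\le72(q_in/\theta)^2$. By Hölder's inequality,
$$\mathbb E|Y_i|\ge(\mathbb EY_i^2)^{3/2}/(\mathbb EY_i^4)^{1/2}\ge cn\sqrt{q_i/N}.$$

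Choose the shattering network that predicts the majority label at each $x_i$. Its ramp gap is
$$\sum_i\frac{w_i}2\Big(\hat\pi(x=x_i)-q_i+\frac{|Y_i|}n\Big).$$
The expectation is at least $c\sum_iw_i\sqrt{q_i/N}$, and the choice of $q_i$ gives the claim. If all margins are at least $\gamma$, the two gaps of this network coincide. ∎

**Proof of Theorem 3.4.** Apply Lemma C.1 with $t_\psi=a_\psi$ and $\alpha_\psi^\pm=\pm c_0a_\psi$. Its points lie in $\mathcal X_\Omega$. Take identity maps in the first $L-1$ layers and $\sigma_L=(\Theta,0)$.

Apply Lemma C.2 to the $N$ points of lowest frequency, or to all points if there are fewer. At every frequency, the number of points is at least $c_0/L$ times the number of parameters. For any nonincreasing nonnegative sequence,
$$\sum_{i\le N}w_i^2=\int_0^\infty\min\big(N,\#\{i:w_i^2>t\}\big)\,dt .$$
Hence $\sum_iw_i^2\ge(c_0^3/L)\sum_{p\le N}\min(1,a_p^2/\gamma^2)$, which proves the theorem. ∎

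## Appendix D. Proof of Theorem 3.5

Here $G$ is connected. We first construct a vector that records a group element to precision $1/K$ without repeating any irrep.

**Lemma D.1.** *There are $K_0\ge1$ and $c>0$ such that, for $K\ge K_0$, some $u_K\in\bigoplus_{0<\omega_\psi\le K}V_\psi$ satisfies $\|u_K\|\le1$ and*
$$\|gu_K-u_K\|\ge c\min(1,K|g|)\qquad(g\in G).$$

*Proof.* Let $\phi=\varphi_K/\|\varphi_K\|_2$. By Lemma A.2, the ball of radius $2\kappa/K$ carries at least $3/4$ of the mass of $\varphi_K$. Cauchy–Schwarz gives $\|\varphi_K\|_2^2\ge cK^{d_G}$. Hence
$$\|\phi\|_1^2\le CK^{-d_G},\qquad\phi^2\le C\varphi_K .$$
Choose $R=C'/K$ so that $\int_{|g|>R}\phi^2\le1/16$. For $|g|>2R$, the ball of radius $R$ is disjoint from its translate by $g$, so $\langle\phi,g\phi\rangle\le1/2$.

Let $\beta_\psi$ be the squared norm of the $\psi$-isotypic part of $\phi$. These numbers sum to one and vanish for $\omega_\psi>K$. Expand the real central function $\phi$ in complex irreducible characters $\chi$. Each coefficient has modulus at most $\|\phi\|_1\chi(e)$, and each real irrep has at most two distinct complex constituents. With (A.2), this gives
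$$\langle\phi,g\phi\rangle=\sum_\psi\beta_\psi\frac{\operatorname{tr}\psi(g)}{\dim\psi},\qquad\beta_\psi\le2\|\phi\|_1^2(\dim\psi)^2\le CK^{-r}.$$

Draw independent uniform unit vectors $v_\psi\in V_\psi$, and put $u=\sum_\psi\sqrt{\beta_\psi}\,v_\psi$. Then $\mathbb E\langle u,gu\rangle=\langle\phi,g\phi\rangle$. For fixed $g$ with $|g|>2R$, Hoeffding's inequality gives
$$\Pr(\langle u,gu\rangle>5/8)\le e^{-cK^r}.$$
The function $g\mapsto\langle u,gu\rangle$ is $K$-Lipschitz, and $\{|g|>2R\}$ has a $1/(8K)$-net of size $O(K^{d_G})$. For large $K$, some $u$ therefore has $\langle u,gu\rangle\le3/4$ on this whole set. There, $\|gu-u\|\ge2^{-1/2}$.

If $0<|g|\le2R$, let $i=\lfloor2R/|g|\rfloor+1$. For large $K$, the number $4R$ is below the injectivity radius, so $|g^i|=i|g|\in(2R,4R]$. Thus
$$\|gu-u\|\ge\|g^iu-u\|/i\ge cK|g| .$$
Finally, delete the trivial component of $u$, which leaves $gu-u$ unchanged. ∎

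We also need an extension principle. Between finite-dimensional representations, an equivariant 1-Lipschitz map on an invariant subset extends to the whole space with the same properties. Indeed, take a Kirszbraun extension $F$ and average it to $\int g^{-1}F(gx)\,dg$.

The network below divides its inputs into $L-1$ groups. Each group passes unchanged through the early layers and is then labeled by the weights of a single layer.

**Step 1 (Choose the representation).** By (A.2) and (3.3), fix $A\ge2$ such that, for all $K\ge1$,
$$\#\{\psi:K<\omega_\psi\le AK\}\ge K^r,\qquad\sum_{AK<\omega_\psi\le A^2K}c_\psi\mu_\psi^2\ge K^s .$$
For a small constant $\eta\le1/2$, set
$$K=\frac{c_0\eta^2}{3\gamma},\qquad\varrho=\frac\eta K,\qquad t=\eta\varrho=\frac{3\gamma}{c_0}.$$
We choose $\eta$ first and $\gamma_0$ afterwards, so $K$ is as large as needed.

Let $U$ contain the frequencies in $(0,AK]$, and let $V'$ contain those in $(AK,A^2K]$, with multiplicities $m\mu_\psi$. Every layer uses $V=U\oplus V'\oplus\mathbb R$, where the last summand is trivial.

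Apply Lemma C.1 to $V'$ with radius $t$ and values $\alpha^-=\gamma$, $\alpha^+=3\gamma$. This gives a map $\Theta$ and points $x_i$, of which we keep $M=\lceil c_0m^2K^s\rceil\le m^2K^s$.

**Step 2 (Construct the inputs).** For $2\le l\le L$ and $i\le M$, choose nonnegative unit vectors $T_{l,i}\in\mathbb R^D$ with pairwise inner products at most $1/4$. To obtain them, draw random words of length $h=\lceil64\ln(eLM)\rceil$ over eight letters. Two words agree in more than $h/4$ places with probability at most $e^{-h/32}$, so some choice has no such pair. Take their normalized one-hot encodings, with $D=8h$.

The hypotheses ensure $D\le mK^r$. We may therefore realize each $T_{l,i}$ as a vector with these amplitudes on $D$ fixed summands of frequency in $(K,AK]$. Put
$$y_{l,i}=\varrho\,(T_{l,i}+u_K/4)\in U.$$
Then $\varrho\le\|y_{l,i}\|\le\varrho\sqrt{17/16}$ and $[y_{l,i}]\le2A\eta$, so these points lie in $\mathcal X_1$ for small $\eta$.

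For distinct index pairs and every $g$, comparison of amplitude vectors gives
$$\|y_{l,i}-gy_{l',i'}\|\ge\varrho\sqrt{3/2}.\tag{D.1}$$
For small $\eta$, Lemmas D.1 and A.1 give
$$\|y_{l,i}-gy_{l,i}\|\ge c\varrho\min(1,K|g|)\ge t\min(2,A^2K|g|)\ge\|x_i-gx_i\|.\tag{D.2}$$

**Step 3 (Construct the activations).** For $2\le l\le L$, define a map $D_l$ into $U\oplus V'$ by
$$D_l(0)=0,\qquad D_l(gy_{l,i})=(0,gx_i),\qquad D_l(gy_{l',i})=(gy_{l',i},0)\quad(l'>l).$$
By (D.1) and (D.2), it is well defined and equivariant. It is also 1-Lipschitz, as the following cases show.

- On zero and the groups $l'>l$, it is an isometry.
- Within one orbit of group $l$, apply (D.2).
- Two different orbits of group $l$ have images within $2t\le\varrho$ of each other. Apply (D.1).
- A point of group $l$ and a point of a later group have images within $(t^2+17\varrho^2/16)^{1/2}\le\varrho\sqrt{3/2}$. Apply (D.1).
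- For a point of group $l$ and zero, use $t\le\varrho$.

Extend $D_l$ to $U$. For $(u,v,o)\in U\oplus V'\oplus\mathbb R$, set
$$\sigma_l(u,v,o)=\big(D_{l+1}(u),\ \max(o,\Theta(v))\big)\qquad(l<L),$$
$$\sigma_L(u,v,o)=\big(|\max(o,\Theta(v))-\gamma|-\gamma,\ 0\big).$$
These maps vanish at zero and have the required symmetry. They are 1-Lipschitz because $(v,o)\mapsto\max(o,\Theta(v))$ is 1-Lipschitz and $D_{l+1}$ depends only on the orthogonal variable $u$.

**Step 4 (Shatter the inputs).** Given signs $b_{l,i}$, take $W_1=I$ and $W_l=I\oplus W_l'\oplus1$ for $l\ge2$. Here $W'_l$ is supplied by Lemma C.1 for the signs $(b_{l,i})_i$.

The state $(y_{l,i},0,0)$ is unchanged through layer $l-2$. Layer $l-1$ turns it into $(0,x_i,0)$. Layer $l$ computes $\Theta(W_l'x_i)\in\{\gamma,3\gamma\}$, and the last coordinate retains this value until the output. The output is $(b_{l,i}\gamma,0)$. Thus $(L-1)M\ge cLm^2\gamma^{-s}$ points are shattered.

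**Step 5 (Use a fixed input space).** Suppose $L\le1/\gamma$, so that $L\le K^2$ for small $\gamma_0$. Let $V_0$ consist of $\bigoplus_{0<\omega_\psi\le K_0}V_\psi$ and $D_0=2\lceil s+2+\log_2m\rceil$ further summands. Since $D_0\le Cm$, these can be chosen with multiplicities at most $m$ and frequencies in $(K_0,K_1]$, for a constant $K_1$. Then $\dim V_0\le C\ln(em)$, and $V_0\subset U$ for large $K$.

By a volume argument, the nonnegative part of the unit ball in $\mathbb R^{D_0}$ contains a $1/K$-separated set of size at least
$$(K/2)^{D_0}\ge K^{D_0/2}\ge m^2K^{s+2}\ge LM .$$
Choose distinct points $T^0_{l,i}$ from it, realize them as amplitudes on the further summands, and put
$$y^0_{l,i}=(u_{K_0}+T^0_{l,i})/(2K_1)\in\mathcal X_1 .$$

Consider the map $0\mapsto0$, $gy^0_{l,i}\mapsto gy_{l,i}$. It is well defined and 1-Lipschitz for small $\eta$, by three comparisons.

- Within an orbit, $\|y_{l,i}-gy_{l,i}\|\le2A\eta|g|$, while $\|y^0_{l,i}-gy^0_{l,i}\|\ge c|g|$ by Lemma D.1.
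- Different orbits are at least $1/(2K_1K)$ apart, while their images are within $4\eta/K$.
- We have $\|y^0_{l,i}\|\ge c$, while $\|y_{l,i}\|\le2\eta/K$.

Extend this map equivariantly to $\Lambda:V_0\to U$. Let $W_1$ be the inclusion of $V_0$ in $V$. Replace $\sigma_1$ by $\sigma_1\circ\Lambda$, preceded by the projection onto $V_0$. Step 4 now shatters the points $y^0_{l,i}$. ∎

## Appendix E. Proof of Theorem 3.6

Put $p_*=m^2\gamma^{-s}\ge1$, so that $\zeta\asymp p_*/N$. By (3.3), every architecture of type $(m,L)$ has $P(K)\le CLm^2K^s$ for $K\ge1$. The bounds of Theorem 3.3 pass to expectations by integrating their tails.

**(a)** With $K=8\kappa/\gamma$,
$$H(\gamma/4)\le\sum_{\omega_p\le K}\ln\frac{4LK}{\max(1,\omega_p)}=P(K)\ln(4L)+\int_1^K\frac{P(t)}t\,dt\le CL\ln(eL)\,p_* .$$
The upper bound follows from (3.1) and the fact that the gap is at most one. For the lower bound, apply Lemma C.2 to $N$ of the points of Theorem 3.5, or to all of them if there are fewer.

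**(b)** From $p\le P(\max(1,\omega_p))$ we get $a_p/\gamma\le(p_0/p)^{1/s}$, where $p_0=CLp_*$. If $p_0>N$, then $\zeta$ is bounded below and the upper bound is trivial. Otherwise,
$$\sum_{p\le N}\ln\Big(1+\frac{a_p^2}{\gamma^2}\Big)\le\int_0^N\ln\big(1+(p_0/p)^{2/s}\big)\,dp\le C\begin{cases}p_0,&s<2,\\p_0\ln(eN/p_0),&s=2,\\N(p_0/N)^{2/s},&s>2.\end{cases}$$
Inserting this in (3.2) gives the upper bound.

For the lower bound, take multiplicities $m\mu_\psi$ in every layer. Then $P(K)\ge cm^2K^s$ for $K\ge1$, so
$$\min(1,a_p/\gamma)\ge\min\big(1,(cp_*/p)^{1/s}\big).$$
The sum of the squares of the right side over $p\le N$ has order $p_*$, $p_*\ln(e/\zeta)$ and $N\zeta^{2/s}$ in the three cases. Theorem 3.4 gives the claim. Only the first $N$ parameters enter this argument, so a finite-width truncation attains the same bound. ∎
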